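# The Center Certifies the Tail: Sharp Error Bounds for Hermite Empirical Nulls under Arbitrary Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

An empirical null is fitted to the center of a histogram of z-values and then used in the tail, where its accuracy cannot be checked directly. We show that an indirect check is possible when the null statistics are jointly Gaussian with standard normal margins. Fix a Hermite order $k$, a center $(-\infty,b]$, and $\delta>1-\Phi(b)$. With probability at least $1-\delta$, every order-$k$ fit to the null counts has a tail error at most a constant times its misfit on the center. The constant is not explicit, but it depends on neither the number of tests nor their correlation matrix. The bound $1-\Phi(b)$ is sharp. We also determine, for every correlation matrix, the best error attainable at order $k$. Its order is $\{\sum_{i,l}(\rho_{il}^{k+1}+\rho_{il}^{k+2})\}^{1/2}$, which is the root-$n$ rate under polynomially decaying long-range dependence once $k$ is large enough. Given a bound on the number of nonnull statistics in the center, we obtain a confidence band for the false discovery proportion that is valid under all Gaussian correlations and whose width adapts to the unknown one. The proof treats the histogram as a random projection and applies a support theorem for the Radon transform.

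## 1 Introduction

When many correlated hypotheses are tested together, the false discovery proportion (FDP) of one experiment can be far from its expectation. The reason is that the histogram of the null statistics need not resemble their common $N(0,1)$ margin. Efron (2004, 2007) proposed to learn the realized null from the center of the histogram, where signals are rare, and to extend it into the rejection region.

Hermite expansions provide natural models for this purpose (Schwartzman, 2010; Azriel and Schwartzman, 2015; Sun and Stephens, 2018). Unlike factor adjustment with a known covariance (Fan, Han and Gu, 2012), they use only the observed z-values. Kim, Kim and Park (2026) reconstruct the null tail in such a model by a procedure called TRAIL. They prove consistency under a Gaussian factor model with a nearly pure center and a prescribed, slowly increasing order.

What is missing is a way to tell, from the data, how wrong the reconstructed tail is. Kim, Kim and Park leave open diagnostics and uncertainty quantification for the tail, data-driven orders, and vanishing rejection thresholds. Sun (2026) also lists intervals for the realized FDP as an open question. General theory is discouraging. Extrapolation is ill-posed, and a confidence interval that is valid over a large model usually cannot shrink on an easier submodel (Low, 1997). Roquain and Verzelen (2022) prove a related obstruction for testing with an unknown null.

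We show that joint normality removes this obstacle for Hermite nulls of any fixed order. There are three main results.

1. **The center certifies the tail.** For any $\delta>1-\Phi(b)$, outside an event of probability $\delta$, the tail error of every Hermite fit is bounded by a constant times its misfit to the null counts on $(-\infty,b]$. This holds for all sample sizes and all correlation matrices, including singular ones. The threshold $1-\Phi(b)$ is exact.
2. **The size of the error is known.** For every correlation matrix, the best error at order $k$ is determined up to constants by two power sums of the correlations. A finite order restores root-$n$ accuracy under polynomially decaying long-range dependence.
3. **FDP control can adapt to unknown correlation.** Suppose at most $\eta$ signals fall in the center. One procedure then has $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$ under every Gaussian null correlation. Its safety margin has the order of the error in item 2, plus $\eta$.

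The constant in item 1 comes from a compactness argument. Replacing it by $\log n$ gives an explicit procedure whose validity is asymptotic and uniform over correlation matrices.

Section 2 introduces the model and Section 3 the procedure. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the supplementary note.

## 2 Model Setup

We observe $Z_1,\dots,Z_n$ and reject for large values. Let $\mathcal H_0$ be the fixed set of true nulls, with $n_0=|\mathcal H_0|\ge1$. Write $\phi$ and $\Phi$ for the standard normal density and CDF, and put $\bar\Phi=1-\Phi$.

### 2.1 Realized null counts

Fix a cutoff $b\in\mathbb R$ and a number $\eta\ge0$.

**Condition 1 (Gaussian nulls).** The vector $(Z_i)_{i\in\mathcal H_0}$ is $N(0,R)$, where $R=(\rho_{il})$ is an arbitrary unknown correlation matrix.

**Condition 2 (Center contamination).** At most $\eta$ nonnull statistics lie in $(-\infty,b]$.

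The signals are otherwise arbitrary and may depend on the nulls. Condition 2 is a quantitative zero assumption, similar to Condition S3 of Kim, Kim and Park. If it holds only with probability $1-\delta'$, then $\delta'$ is added to the error probabilities below.

For example, take $n^{1-\gamma}$ unit-variance Gaussian signals with means at least $\sqrt{2r\log n}$, where $\gamma+r>1/2$. By Markov's inequality, Condition 2 holds with $\eta=\sqrt n$ with probability tending to one.

The numbers of false and total rejections at threshold $t$ are
$$
V(t)=\#\{i\in\mathcal H_0:Z_i>t\},\qquad N(t)=\#\{i:Z_i>t\},
$$
and $\mathrm{FDP}(t)=V(t)/\{N(t)\vee1\}$. Our target is the random function $V$.

### 2.2 Gaussian–Hermite representation

Let $\psi_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials, and let $\mathcal P_k$ be the real polynomials of degree at most $k$. A Hermite null of order $k$, on the scale of counts, is a function $Q\phi$ with $Q\in\mathcal P_k$. It predicts
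$$
V_Q(t)=\int_t^\infty Q(z)\phi(z)\,dz .
$$
We measure its error over all thresholds by
$$
\mathcal E(Q)=\sup_{t\in\mathbb R}\frac{|V(t)-V_Q(t)|}{w(t)},\qquad
w(t)=\bar\Phi(t)^{1/2}\log^3\frac{e}{\bar\Phi(t)} .
$$
The weight is bounded, and its decay keeps the criterion informative at very small $p$-value thresholds. The misfit on the center is
$$
M(Q)=\sup_{x\le b}\Big|\#\{i\in\mathcal H_0:Z_i\le x\}-\int_{-\infty}^xQ\phi\Big| .
$$
Its observable version $\widehat M(Q)$ counts all $n$ statistics. Under Condition 2,
$$
|\widehat M(Q)-M(Q)|\le\eta\quad\text{for every }Q. \tag{1}
$$

Define the realized Hermite coefficients and the oracle polynomial by
$$
H_j=\sum_{i\in\mathcal H_0}\psi_j(Z_i),\qquad Q^\circ=\sum_{j=0}^kH_j\psi_j .
$$
As in Schwartzman (2010), Mehler's formula shows that the $H_j$ are orthogonal, with
$$
\mathbb EH_j^2=a_j:=\sum_{i,l\in\mathcal H_0}\rho_{il}^{\,j}.
$$
The dependence left unexplained at order $k$ is measured by
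$$
S_k=(a_{k+1}+a_{k+2})^{1/2}.
$$
One of $k+1$ and $k+2$ is even, so
$$
n_0\le S_k^2,\qquad 0\le a_j\le S_k^2\quad\text{for all }j>k. \tag{2}
$$

## 3 Proposed Algorithm

### 3.1 Motivation

Normal margins alone do not connect the center to the tail. Start with independent nulls, and replace all values above $b$ by one common, independent draw from $N(0,1)$ conditioned to exceed $b$. The margins and the center are unchanged. The fit $Q=n_0$ then has misfit of order $\sqrt{n_0}$ and error of order $n_0$.

Under joint normality, a good central fit with a bad tail requires the omitted terms $\sum_{j>k}H_j\psi_j$ to cancel on $(-\infty,b]$. A deterministic series can be designed to do this. Here the coefficients are random and orthogonal, so the choice of $R$ cannot arrange the cancellation in mean square.

Cancellation can still occur in a particular realization. A block of identical null statistics misses the center with probability $\bar\Phi(b)$. Our main theorem says that no Gaussian dependence structure hides from the center more often than this block.

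The mechanism resembles the self-similarity and polished-tail conditions under which adaptive confidence sets exist (Giné and Nickl, 2010; Szabó, van der Vaart and van Zanten, 2015). Those conditions restrict an unknown function. Here the corresponding property is derived from the randomness of the null histogram, and no correlation matrix is excluded.

### 3.2 Certified reconstruction and multiple testing

**Algorithm 1.** The inputs are $k$, $b$, $\eta$, a multiplier $C$, and a level $\alpha\in(0,1)$.

1. Choose a measurable minimizer $\widehat Q$ of the convex function $\widehat M$ on $\mathcal P_k$.
2. Form the band
$$
V_{\widehat Q}(t)\pm C\{\widehat M(\widehat Q)+\eta\}\,w(t),\qquad t\in\mathbb R, \tag{3}
$$
and call its upper end $\overline V(t)$.
3. Reject the largest set $\{i:Z_i>t\}$ for which $\overline V(t)\le\alpha N(t)$. If there is no such $t$, reject nothing.

The algorithm uses no estimate of $R$, of a number of factors, or of an effective sample size.

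## 4 Theoretical Rationale

The order $k\ge0$ and the cutoff $b$ are fixed. Constants depend only on their displayed subscripts or arguments, and never on $n$ or $R$.

### 4.1 Accuracy of the reconstruction

**Theorem 1 (Reconstruction error).** Under Condition 1,
$$
\mathbb E\,\mathcal E(Q^\circ)\le A_kS_k .
$$
If Condition 2 also holds, then $\mathbb E\,\mathcal E(\widehat Q)\le A_{k,b}(S_k+\eta)$.

*Proof.* See Section S2.

The first bound is a uniform reduction principle. Such results were developed for stationary long-memory sequences by Dehling and Taqqu (1989) and Ho and Hsing (1996). Delattre and Roquain (2016) give functional limit theorems for nonstationary Gaussian vectors under asymptotic conditions on the correlations. Theorem 1 holds for every finite Gaussian vector and has no factor of $\log n$.

At $k=0$, it bounds the expected Kolmogorov distance between the null empirical CDF and $\Phi$ by a constant times the square root of the mean absolute correlation. Lemma S1 of Kim, Kim and Park, applied with no factors, gives the cube root.

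### 4.2 The center certifies the tail

For $\rho\in(0,1)$ and $K\ge1$, let $\mathcal R(\rho,K)$ be the class of correlation matrices, of any size $n_0$, in which at most $Kn_0$ entries exceed $\rho$ in absolute value.

**Theorem 2 (Sharp center-to-tail inequality).** Under Condition 1, with suprema over all $n_0\ge1$ and all correlation matrices,
$$
\lim_{\epsilon\downarrow0}\ \sup_{n_0,R}\ \mathbb P\Big\{\inf_{Q\in\mathcal P_k}M(Q)\le\epsilon S_k\Big\}=\bar\Phi(b), \tag{4}
$$
$$
\lim_{C\to\infty}\ \sup_{n_0,R}\ \mathbb P\big\{\mathcal E(Q)>C\,M(Q)\text{ for some }Q\in\mathcal P_k\big\}=\bar\Phi(b). \tag{5}
$$
If the suprema are restricted to $\mathcal R(\rho,K)$ and $M(Q)$ is replaced by $M(Q)+\sqrt{n_0}$, both limits are zero.

*Proof.* See Section S3.

Equation (4) says that the misfit of a single histogram on a half-line gives an upper confidence bound for $S_k$. Equation (5) is simultaneous over $\mathcal P_k$, so it applies however the fit was obtained. In particular, it covers an unshifted TRAIL density multiplied by any estimate of $n_0$, with the order chosen by any rule from $\{0,\dots,k\}$.

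**Corollary 1 (Exact order and long-range dependence).** Under Condition 1, for every $\delta>0$ there is $\epsilon=\epsilon(k,\delta)>0$ such that
$$
\mathbb P\Big\{\epsilon S_k\le\inf_{Q\in\mathcal P_k}\sup_t|V(t)-V_Q(t)|\le S_k/\epsilon\Big\}\ge1-\delta .
$$
Suppose the nulls are consecutive terms of a stationary Gaussian sequence with correlations $\rho_h\sim ch^{-D}$, where $c,D>0$. Then, with constants depending on that sequence and on $k$,
$$
S_k\asymp
\begin{cases}
n_0^{\,1-(k+1)D/2}, &(k+1)D<1,\\
(n_0\log n_0)^{1/2}, &(k+1)D=1,\\
n_0^{1/2}, &(k+1)D>1.
\end{cases}
$$

*Proof.* See Section S4.

For $D<1$, the theoretical null therefore misses the null counts by order $n_0^{1-D/2}$. Each added Hermite term gains a factor $n_0^{-D/2}$, until the rate for independent tests is reached. Stationarity is not needed for this effect. If $|\rho_{il}|\le n_0^{-D}$ for all $i\ne l$, then $S_k\asymp\sqrt{n_0}$ as soon as $(k+1)D\ge1$.

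### 4.3 Multiple testing under unknown correlation

**Theorem 3 (Valid and adaptive FDP control).** Let $\delta>\bar\Phi(b)$. There is $C_0=C_0(k,b,\delta)$ such that the following hold for every $C\ge C_0$, every $n$, and every model satisfying Conditions 1 and 2.

(a) With probability at least $1-\delta$, the band (3) contains $V(t)$ for all $t$. Hence Algorithm 1 satisfies $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$. This remains true if $\widehat Q$ is replaced by any data-dependent element of $\mathcal P_k$.

(b) The excess $\Delta=\sup_t|\overline V(t)-V(t)|/w(t)$ satisfies
$$
\mathbb E\Delta\le A'_{k,b}(1+C)(S_k+\eta).
$$
The rejection set contains $\{i:Z_i>t\}$ for every $t$ with $N(t)>0$ and
$$
\mathrm{FDP}(t)\le\alpha-\Delta\,w(t)/N(t). \tag{6}
$$

In particular, for any multipliers $C=C_n\to\infty$, we have $\limsup_n\sup\mathbb P(\mathrm{FDP}>\alpha)\le\bar\Phi(b)$, with the supremum over these models.

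*Proof.* See Section S4.

The threshold in (6) may be chosen by an oracle that knows which hypotheses are true. Suppose $C$ is fixed and $S_k+\eta=O(\sqrt n)$. At thresholds with $N(t)\ge n\bar\Phi(t)$, the loss in level is
$$
O_{\mathbb P}\big[N(t)^{-1/2}\log^3\{e/\bar\Phi(t)\}\big].
$$
This is $O_{\mathbb P}(n^{-1/2})$ at bounded thresholds. It still tends to zero at vanishing $p$-value thresholds, provided $N(t)\gg\log^6n$.

For comparison, Markov's inequality gives a bound valid under all dependence, but inflates the expected null count by the factor $1/\delta$. Sharper FDP procedures, such as those of Delattre and Roquain (2015), use a known or restricted dependence structure. Algorithm 1 needs no restriction on $R$ for validity, and it becomes precise whenever $S_k$ and $\eta$ are small.

Over $\mathcal R(\rho,K)$, any confidence level is available and the order need not be fixed in advance.

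**Corollary 2 (Adaptation over all orders).** Assume Conditions 1 and 2, with $R\in\mathcal R(\rho,K)$. Let $\widehat Q_k$ be the fit of order $k$. For every $\delta>0$ there are constants $C_k=C_k(b,\delta,\rho,K)$ such that
$$
\overline V^*(t)=\inf_{k\ge0}\big[V_{\widehat Q_k}(t)+C_k\{\widehat M(\widehat Q_k)+\eta+\sqrt n\}\,w(t)\big]
$$
is at least $V(t)$ for all $t$ with probability at least $1-\delta$. If $S_k+\eta=O(\sqrt n)$ for some fixed but unknown $k$, then
$$
\sup_t\{\overline V^*(t)-V(t)\}_+/w(t)=O_{\mathbb P}(\sqrt n).
$$

*Proof.* See Section S4.

### 4.4 Optimality among all procedures

The next result shows that leaving the Hermite family improves neither the worst-case rate nor the confidence threshold. The suprema are over models satisfying Conditions 1 and 2 with $\eta=0$.

**Theorem 4 (Lower bounds).**

(a) For every integer $s\in[\sqrt n,n/2]$ and every statistic $\widetilde V$,
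$$
\sup_{S_k\le2s}\mathbb P\{|\widetilde V-V(b)|\ge s/2\}\ge\bar\Phi(b)/2 .
$$

(b) Suppose $\{\widetilde V_n-V(b)\}_+=o_{\mathbb P}(n)$ along every sequence of such models with independent nulls. Then
$$
\liminf_n\ \sup\ \mathbb P\{V(b)>\widetilde V_n\}\ge\bar\Phi(b).
$$

*Proof.* See Section S5.

Thus an upper confidence bound can be both valid under all Gaussian correlations and consistent under independence when $\delta>\bar\Phi(b)$. It cannot be both when $\delta<\bar\Phi(b)$.

## 5 Discussion

For jointly Gaussian nulls, the misfit of a Hermite null on the center bounds its error in the tail. The results also give the cutoff a precise role. Raising $b$ can admit more signals into the center, but it raises the highest confidence at which adaptation is possible, which is exactly $\Phi(b)$.

There are four limitations. First, the proof gives no numerical value for $C_0$, and we report no numerical experiments. Second, the bound $\eta$ must be supplied by the user. Third, the shifted Gaussian references of Kim, Kim and Park are not covered. Fourth, with nonvanishing factor loadings, $S_k$ is of order $n_0$ for each fixed $k$. The band then remains valid but does not shrink relative to $n_0$, because the error of a fixed-order fit does not. Effective constants and a version of Theorem 2 for growing orders remain open.

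---

# Supplementary Note

## S1 Proof notation and cited results

Write $S=S_k$, and let $m$ be the even member of $\{k+1,k+2\}$. Sums over test indices run over $\mathcal H_0$. Put $\kappa_i=\sum_l\rho_{il}^m$, so that $\kappa_i\ge1$ and $\sum_i\kappa_i\le S^2$.

The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to standard Gaussian measure. On $\mathbb R^d$, let $\psi_\beta(y)=\prod_{j=1}^d\psi_{\beta_j}(y_j)$, and define
$$
\mathcal N=-\sum_{j=1}^d\partial_j^2+y\cdot\nabla,\qquad \mathcal D=\prod_{j=0}^k(\mathcal N-j).
$$
Then $\mathcal N\psi_\beta=|\beta|\psi_\beta$. Thus $\mathcal D$ is a symmetric, rotation-invariant differential operator that annihilates polynomials of degree at most $k$.

For a function $h$ of one variable, write $h^\theta(y)=h(\theta\cdot y)$. If $|\theta|=1$, then $\mathcal D(h^\theta)=(\mathcal Dh)^\theta$. Let $\mathcal C_d$ be the smooth functions on $\mathbb R^d$ whose derivatives of all orders grow at most polynomially. Let $\sigma_d$ be the uniform probability on the unit sphere.

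We use four standard facts. Their constants do not depend on the dimension.

- **(F1) Meyer's inequalities** (Nualart, 2006, Section 1.5). For polynomials $F$ and $1<p<\infty$,
$$
c_{p,m}\|\nabla^mF\|_p\le\|\mathcal N^{m/2}F\|_p\le C_{p,m}(\|\nabla^mF\|_p+\|F\|_p),
$$
where tensors carry the Hilbert–Schmidt norm.
- **(F2) Gaussian Poincaré inequality** (Pisier, 1986). For polynomials with values in a Hilbert space, $\|F-\mathbb EF\|_4\le C\|\nabla F\|_4$.
- **(F3) Nelson's hypercontractivity** (Nualart, 2006, Section 1.4). If $(\xi,\xi')$ is standard bivariate normal with correlation in $[-1/2,1/2]$, then $\mathbb E|f(\xi)g(\xi')|\le\|f\|_{3/2}\|g\|_{3/2}$.
- **(F4) Anticoncentration** (Carbery and Wright, 2001). A nonzero polynomial $F$ of degree at most $j$ in Gaussian variables satisfies $\mathbb P(|F|\le\tau\|F\|_2)\le Cj\tau^{1/j}$.

The two technical lemmas are stated in Section S6 and proved in Section S7.

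## S2 Proof of Theorem 1

We use chaining with adaptive truncation, in the manner of Ossiander (1987). The chain for a statistic is stopped at a level determined by $\kappa_i$. In this section, $C$ denotes constants depending only on $k$.

**Reduction.** Let $\Pi$ be the orthogonal projection onto $\mathcal P_{m-1}$. For an interval $J\subset[0,1)$ and a set $A\subset\mathcal H_0$, put
$$
e_J(z)=\mathbf 1\{\bar\Phi(z)\in J\},\qquad f_J=e_J-\Pi e_J,\qquad X_A(J)=\sum_{i\in A}f_J(Z_i).
$$
With $\Psi=\sum_{j<m}|\psi_j|$, Hölder's inequality gives
$$
|\Pi e_J|\le C|J|^{3/4}\Psi,\qquad \|f_J\|_p\le C|J|^{1/p}\quad(p=2,3,4). \tag{S1}
$$

Let $u=\bar\Phi(t)$. If $m=k+1$, then $V(t)-V_{Q^\circ}(t)=X_{\mathcal H_0}([0,u))$. If $m=k+2$, there is the additional term $H_{k+1}\int_t^\infty\psi_{k+1}\phi$. This term is at most $|H_{k+1}|\sqrt u$ in absolute value, and $\mathbb E|H_{k+1}|\le S$.

It therefore suffices to prove, for every integer $q\ge0$, that
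$$
\mathbb E\sup_{u<2^{-q}}|X_{\mathcal H_0}([0,u))|\le CS(q+1)2^{-q/2}. \tag{S2}
$$
Indeed, $w(t)\ge c\,2^{-q/2}(q+1)^3$ for $u\in[2^{-q-1},2^{-q})$, and $\sum_q(q+1)^{-2}$ is finite.

**Truncation.** Define
$$
A_l=\{i:\kappa_i\le S2^{-l/4}\},\qquad B_l=A_{l-1}\setminus A_l .
$$
The sets $A_l$ decrease and are eventually empty. Since $\sum_i\kappa_i\le S^2$,
$$
|\mathcal H_0\setminus A_l|\le S2^{l/4}. \tag{S3}
$$
For $u<2^{-q}$, we have $|f_{[0,u)}|\le e_{[0,2^{-q})}+C2^{-3q/4}\Psi$. By (S3), the indices outside $A_q$ contribute at most $CS2^{-q/2}$ to (S2).

For the remaining indices, put $u_l=2^{-l}\lfloor2^lu\rfloor$, so that $u_q=0$. Additivity in the interval gives
$$
X_{A_q}([0,u))=\sum_{l>q}\big\{X_{A_{l-1}}([u_{l-1},u_l))+X_{B_l}([u_l,u))\big\}. \tag{S4}
$$

**Bounds at one level.** For $A\subset A_{l-1}$, let $G_l(A)$ be the maximum of $|X_A(I)|$ over the $2^{l-q}$ dyadic intervals $I\subset[0,2^{-q})$ of length $2^{-l}$. Lemma S1 and (S1) give
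$$
\mathbb EG_l(A)^2\le CS^22^{-q},\qquad
\mathbb EG_l(A)^4\le C2^lS^4(2^{-4l/3}+2^{-3l/2})\le CS^42^{-l/3}.
$$
Hence
$$
\mathbb EG_l(A)\le CS\min(2^{-q/2},2^{-l/12}). \tag{S5}
$$

The interval $[u_{l-1},u_l)$ is empty or is one of these dyadic intervals. So the first term in (S4) is at most $G_l(A_{l-1})$ in absolute value.

The interval $J=[u_l,u)$ lies inside one such interval $I$. From $0\le e_J\le e_I$ and (S1),
$$
|X_{B_l}(J)|\le G_l(B_l)+C2^{-3l/4}\sum_{i\in B_l}\Psi(Z_i).
$$
By (S3), the last term has expectation at most $CS2^{-l/2}$. Summing this bound and (S5) over $l>q$ proves (S2), and with it the first assertion.

**The fitted polynomial.** The map $Q\mapsto\sup_{x\le b}|\int_{-\infty}^xQ\phi|$ is a norm on the finite-dimensional space $\mathcal P_k$. Also $|V_Q(t)|\le\|Q\|_2\,w(t)$ by Cauchy–Schwarz. Applying these facts to $Q-Q^\circ$ gives a constant $B=B_{k,b}$ such that
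$$
\mathcal E(Q)\le\mathcal E(Q^\circ)+B\{M(Q)+M(Q^\circ)\}\quad\text{for all }Q\in\mathcal P_k. \tag{S6}
$$
Since $\int Q^\circ\phi=n_0$,
$$
M(Q^\circ)\le(\sup w)\,\mathcal E(Q^\circ). \tag{S7}
$$
Finally, (1) and the minimality of $\widehat Q$ give
$$
\widehat M(\widehat Q)\le M(Q^\circ)+\eta,\qquad M(\widehat Q)\le M(Q^\circ)+2\eta. \tag{S8}
$$
The second assertion follows from (S6)–(S8). ∎

## S3 Proof of Theorem 2

The limits exist by monotonicity. For the lower bounds, take $n_0=1$. When the single null exceeds $b$, we have $M(0)=0<\mathcal E(0)$. So both limits in (4) and (5) are at least $\bar\Phi(b)$.

Let $p$ be the limit in (4). Choose a sequence of correlation matrices, and numbers $\epsilon$ tending to zero, along which $\mathbb P\{\inf_QM(Q)\le\epsilon S\}\to p$. After passing to a subsequence, there is a fixed $j_0\in\{k+1,k+2\}$ with $a_{j_0}\ge S^2/2$ throughout.

**Step 1: lifting to $d$ dimensions.** Fix $d\ge1$. Take $d$ independent copies of the null vector, and let $Y_i\in\mathbb R^d$ collect their $i$th coordinates. For every unit vector $\theta$, the vector $(\theta\cdot Y_i)_i$ has law $N(0,R)$. Put
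$$
W_\beta=S^{-1}\sum_i\psi_\beta(Y_i),\qquad|\beta|>k.
$$
These variables are orthogonal, and $\mathbb EW_\beta^2=a_{|\beta|}/S^2\le1$ by (2).

Let $\mathcal X_d$ be the Hilbert space of arrays $x=(x_\beta)_{|\beta|>k}$ with $\|x\|^2=\sum|\beta|^{-d-2}x_\beta^2$. The sets $\{x:\sum|\beta|^{-d-1}x_\beta^2\le L\}$ are compact in $\mathcal X_d$, and $\sum|\beta|^{-d-1}<\infty$. By Markov's inequality, the laws of $W$ are tight. Along a further subsequence, $W$ converges in law to a random element $X$ of $\mathcal X_d$.

For $x\in\mathcal X_d$ and $f\in\mathcal C_d$, define
$$
T_x(f)=\sum_{|\beta|>k}x_\beta\langle\mathcal Df,\psi_\beta\rangle .
$$
With $r=k+d+2$, Cauchy–Schwarz gives
$$
|T_x(f)|\le\|x\|\,\|\mathcal N^rf\|_2 . \tag{S9}
$$
The Hermite series of $\mathcal Df$ has no terms of degree at most $k$. Hence, for each fixed $f$,
$$
T_W(f)=S^{-1}\sum_i\mathcal Df(Y_i)\ \text{ a.s.},\qquad
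\mathbb E\,T_W(f)^2\le\|\mathcal Df\|_2^2. \tag{S10}
$$
By Fatou's lemma, the second-moment bound also holds for $X$.

**Step 2: a small misfit makes a projection vanish on the center.** Let $h\in C_c^\infty(-\infty,b)$. For $Q\in\mathcal P_k$, we have $\langle\mathcal Dh,Q\rangle=\langle h,\mathcal DQ\rangle=0$. Moreover, $\mathcal Dh$ is supported in $(-\infty,b)$. Integration by parts against the measure $\sum_i\delta_{Z_i}-Q\phi$ yields
$$
\Big|\sum_i\mathcal Dh(Z_i)\Big|\le\inf_QM(Q)\int|(\mathcal Dh)'(z)|\,dz. \tag{S11}
$$

Choose $h_1,h_2,\dots$ with dense span in $C_c^\infty(-\infty,b)$, scaled so that each integral in (S11) is at most one. The function
$$
\Lambda(x,\theta)=\sum_{l\ge1}2^{-l}\min\{1,|T_x(h_l^\theta)|\}
$$
is jointly continuous by (S9).

Fix a unit vector $\theta$. By (S10) and (S11), $\Lambda(W,\theta)$ is almost surely at most $S^{-1}$ times the minimal misfit of the vector $(\theta\cdot Y_i)_i$. That vector has the null law. The portmanteau theorem therefore gives $\mathbb P\{\Lambda(X,\theta)\le\tau\}\ge p$ for every $\tau>0$, and so
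$$
\mathbb P\{\Lambda(X,\theta)=0\}\ge p. \tag{S12}
$$
Let $A(x)$ be the set of unit vectors with $\Lambda(x,\theta)=0$. By Fubini's theorem,
$$
p\le\mathbb E\,\sigma_d\{A(X)\}. \tag{S13}
$$

**Step 3: the support of $T_X$ contains a point of norm close to $\sqrt d$.** Fix $\lambda\in(0,1)$. Let $\chi$ be smooth, supported in $[(1-\lambda)^2,(1+\lambda)^2]$, and equal to one near $1$. Put
$$
f_0(y)=\psi_{j_0}(y_1),\qquad f_1(y)=\chi(|y|^2/d)f_0(y).
$$

We have $\mathcal Df_0=cf_0$ with $c\ge1$. Thus $T_W(f_0)$ is a Gaussian polynomial of degree $j_0$ with second moment at least $1/2$. By (F4) and the portmanteau theorem,
$$
\mathbb P\{|T_X(f_0)|<\tau\}\le C_k\tau^{1/j_0}, \tag{S14}
$$
with $C_k$ independent of $d$.

The function $\mathcal D(f_0-f_1)$ vanishes when $|y|^2/d$ lies in a fixed neighborhood of one. The complementary set has Gaussian measure exponentially small in $d$. Everywhere, this function is bounded by $L(d+|y|^2)^L$, where $L$ depends only on $k$ and $\chi$. To see this, expand $\mathcal D$ into $O(d^{k+1})$ derivatives of order at most $2k+2$, with monomial coefficients of degree at most $k+1$. Cauchy–Schwarz now gives
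$$
\epsilon_d:=\|\mathcal D(f_0-f_1)\|_2^2\longrightarrow0\qquad(d\to\infty).
$$
By (S10), (S14) and Chebyshev's inequality,
$$
\mathbb P\{T_X(f_1)=0\}\le C_k\tau^{1/j_0}+\epsilon_d/\tau^2 . \tag{S15}
$$

**Step 4: the support theorem.** Let $d\ge2$. If $T_X(f_1)\ne0$, the support of the distribution $T_X$ contains a point $y$ with $|y|/\sqrt d\in[1-\lambda,1+\lambda]$. By Lemma S2, almost every $\theta\in A(X)$ satisfies $\theta\cdot y\ge b$. Combining this with (S13) and (S15) gives
$$
p\le\sup_{|a-1|\le\lambda}\sigma_d\{\theta:a\sqrt d\,\theta_1\ge b\}+C_k\tau^{1/j_0}+\epsilon_d/\tau^2 .
$$
The supremum is attained at $a=1-\lambda$ or $a=1+\lambda$. Under $\sigma_d$, the variable $\sqrt d\,\theta_1$ converges in law to $N(0,1)$. Let $d\to\infty$, then $\tau\downarrow0$, and then $\lambda\downarrow0$. We obtain $p\le\bar\Phi(b)$, which proves (4).

**Step 5: proof of (5).** By Theorem 1, the event $\mathcal E(Q^\circ)\le S/\epsilon$ fails with probability at most $A_k\epsilon$. Suppose it holds and also $\inf_QM(Q)>\epsilon S$. Then $\mathcal E(Q^\circ)\le M(Q)/\epsilon^2$ for every $Q$. By (S6) and (S7), it follows that $\mathcal E(Q)\le C(k,b,\epsilon)M(Q)$ for every $Q$. Letting $\epsilon\downarrow0$ and using (4) proves (5).

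**Step 6: the class $\mathcal R(\rho,K)$.** Suppose the modified limit (4) equals $p>0$, and choose a sequence as above. Positivity of $p$ forces $\sqrt{n_0}\le\epsilon S$ eventually, so $n_0/S^2\to0$. Apply Steps 1 and 2 with $d=1$.

For $j\ge k+2$,
$$
a_j\le\rho^{\,j-m}a_m+Kn_0\le\rho^{\,j-k-2}S^2+Kn_0 .
$$
Hence $\mathbb EX_j^2\le\rho^{\,j-k-2}$, and the $X_j$ decay geometrically almost surely. By Mehler's formula, $\sum_js^j|\psi_j(z)|^2$ is locally bounded on $\mathbb C$ for each $s\in(0,1)$. Therefore
$$
g=\sum_{j>k}X_j\,\mathcal D\psi_j
$$
converges both in $L^2(\phi)$ and locally uniformly on $\mathbb C$. Its sum is entire, and $T_X(h)=\langle g,h\rangle$.

If $\Lambda(X,1)=0$, then $g$ vanishes on $(-\infty,b)$. It then vanishes identically, so $T_X(f_0)=0$. By (S14), this has probability zero, contradicting (S12). Thus the modified limit (4) is zero. Step 5, with $M+\sqrt{n_0}$ in place of $M$, gives the modified limit (5). ∎

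## S4 Proofs of Theorem 3 and Corollaries 1–2

**Proof of Theorem 3.** By (5), there is $C_0$ such that, with probability at least $1-\delta$,
$$
\mathcal E(Q)\le C_0M(Q)\le C_0\{\widehat M(Q)+\eta\}\quad\text{for all }Q\in\mathcal P_k .
$$
On this event, the band covers $V$, whichever polynomial is used. Any threshold selected by the algorithm then satisfies $V(t)\le\overline V(t)\le\alpha N(t)$. This proves (a). The assertion for $C_n\to\infty$ follows because $\delta>\bar\Phi(b)$ is arbitrary.

For (b), note that $\Delta\le\mathcal E(\widehat Q)+C\{\widehat M(\widehat Q)+\eta\}$. Theorem 1, (S7) and (S8) bound its expectation. If (6) holds, then
$$
\overline V(t)\le V(t)+\Delta w(t)\le\alpha N(t),
$$
so $t$ is eligible in step 3 of the algorithm. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1, the boundedness of $w$, and Markov's inequality.

For the lower bound, choose $b$ with $\bar\Phi(b)<\delta/2$. The discrepancy at $x$ in the definition of $M(Q)$ equals $(V-V_Q)(-\infty)-(V-V_Q)(x)$. Thus $M(Q)\le2\sup_t|V(t)-V_Q(t)|$, and (4) applies.

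In the stationary case,
$$
a_j=n_0+2\sum_{h=1}^{n_0-1}(n_0-h)\rho_h^{\,j}.
$$
This has order $n_0^{2-jD}$ if $jD<1$ and order $n_0\log n_0$ if $jD=1$. It is $O(n_0)$ if $jD>1$. Together with $S_k^2\ge n_0$, these give the three rates. ∎

**Proof of Corollary 2.** By the last part of Theorem 2, we can choose $C_k$ so that
$$
\mathcal E(Q)\le C_k\{M(Q)+\sqrt{n_0}\}\quad\text{for all }Q\in\mathcal P_k
$$
fails with probability at most $\delta2^{-k-1}$. A union bound and (1) give coverage. For the rate, bound the infimum by its $k$th term and apply Theorem 1, (S7) and (S8). ∎

## S5 Proof of Theorem 4

Consider two models. In both, the first $n-s$ statistics are independent nulls. The last $s$ statistics all equal one variable $U$, independent of the others.

- In model A, $U\sim N(0,1)$ and the last $s$ statistics are nulls.
- In model B, $U$ is standard normal conditioned to exceed $b$, and the last $s$ statistics are signals.

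Both models satisfy Conditions 1 and 2 with $\eta=0$, and both have $S_k^2\le2(s^2+n)\le4s^2$. Conditionally on $U>b$, the data in model A have the same law as in model B. On these data, $V(b)$ is larger by exactly $s$ in model A.

Let $e_A$ and $e_B$ be the probabilities of an error of at least $s/2$. Then $e_A\ge\bar\Phi(b)(1-e_B)$. Hence $\max(e_A,e_B)\ge\bar\Phi(b)/2$, which proves (a).

For (b), take $s=\lfloor n/2\rfloor$. Model B has independent nulls, so $\mathbb P_B\{\widetilde V_n<V(b)+s\}\to1$. Therefore $\mathbb P_A\{\widetilde V_n<V(b)\}\ge\bar\Phi(b)-o(1)$. ∎

## S6 Technical lemmas

**Lemma S1 (Moments of Gaussian sums).** Assume Condition 1. Let $f\in L^4(\phi)$ be orthogonal to $\mathcal P_{m-1}$. For nonempty $A\subset\mathcal H_0$, put $F=\sum_{i\in A}f(Z_i)$ and $\kappa_A=\max_{i\in A}\kappa_i$. Then
$$
\mathbb EF^2\le S^2\|f\|_2^2,\qquad
\mathbb EF^4\le C_m\big(S^4\|f\|_3^4+S^2\kappa_A^2\|f\|_4^4\big).
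$$

The use of Meyer's inequalities for such sums follows Nourdin and Nualart (2020).

**Lemma S2 (Support theorem for a measurable set of directions).** Let $d\ge2$, and let $T$ be a linear functional on $\mathcal C_d$ with $|T(f)|\le L\|\mathcal N^rf\|_2$ for some $L<\infty$ and some integer $r\ge1$. Let $A$ be a measurable set of unit vectors such that
$$
T(h^\theta)=0\quad\text{for all }\theta\in A\text{ and }h\in C_c^\infty(-\infty,b).
$$
Then, for $\sigma_d$-almost every $\theta\in A$, the support of the distribution $T$ lies in $\{y:\theta\cdot y\ge b\}$.

This is a variant of the support theorem for the Radon transform (Helgason, 1999). The proof adapts the moment argument of Strichartz (1982) from open sets of directions to measurable ones.

## S7 Proofs of Lemmas S1–S2

### S7.1 Proof of Lemma S1

Since $m$ is even, Mehler's formula gives
$$
\mathbb EF^2=\sum_{j\ge m}\langle f,\psi_j\rangle^2\sum_{i,l\in A}\rho_{il}^{\,j}\le a_m\|f\|_2^2\le S^2\|f\|_2^2 .
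$$

For the fourth moment, we may assume that $f$ is a polynomial. Indeed, polynomials are dense in $L^4(\phi)$, and the projection onto $\mathcal P_{m-1}$ is bounded on that space.

Write $Z_i=v_i\cdot\xi$, with $\xi$ a standard Gaussian vector and $v_i\cdot v_l=\rho_{il}$. Put
$$
u=\mathcal N^{-m/2}f,\qquad g=u^{(m)},\qquad G=\sum_{i\in A}u(v_i\cdot\xi).
$$
Then $\mathcal N^{m/2}G=F$. The left inequality in (F1), in dimension one, gives $\|g\|_p\le C_m\|f\|_p$ for $p=3,4$.

The polynomial $G$ has no Hermite components of degree below $m$. Hence $\mathbb E\nabla^jG=0$ for $j<m$, and repeated use of (F2) gives $\|G\|_4\le C_m\|\nabla^mG\|_4$. The right inequality in (F1) then gives $\|F\|_4\le C_m\|\nabla^mG\|_4$. Moreover,
$$
|\nabla^mG|^2=\sum_{i,l\in A}\rho_{il}^m\,g(Z_i)g(Z_l)\le\sum_{i\in A}\kappa_i\,g(Z_i)^2 .
$$
It follows that
$$
\mathbb EF^4\le C_m\sum_{i,l\in A}\kappa_i\kappa_l\,\mathbb E\{g(Z_i)^2g(Z_l)^2\}.
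$$

If $|\rho_{il}|\le1/2$, the expectation is at most $\|g\|_3^4$ by (F3). These pairs contribute at most $S^4\|g\|_3^4$ to the sum.

For the other pairs, the expectation is at most $\|g\|_4^4$. Each $i$ has at most $2^m\kappa_i$ such partners $l$. Their total weight is therefore at most
$$
2^m\kappa_A\sum_{i\in A}\kappa_i^2\le2^m\kappa_A^2S^2 .
$$
Adding the two contributions proves the lemma. ∎

### S7.2 Proof of Lemma S2

The assumed bound makes $T$ continuous for the norm
$$
\sum_{|\beta|\le2r}\big\|(1+|y|)^r\partial^\beta f\big\|_2 . \tag{S16}
$$
Almost every point of $A$ is a density point of $A$ in the sphere. Fix such a point. Since $\mathcal N$ is rotation invariant, we may assume that it is $e_1$. Write $y=(y_1,y')$.

Fix $h\in C_c^\infty(-\infty,b)$, and define $G(\theta)=T(h^\theta)$ for all $\theta\in\mathbb R^d$. By dominated convergence in (S16), $G$ is smooth and may be differentiated under $T$.

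For $s$ close to one, the function $z\mapsto h(sz)$ is still supported in $(-\infty,b)$. Thus $G(s\theta)=0$ for all such $s$ and all $\theta\in A$. The zero set of $G$ therefore has Lebesgue density one at $e_1$.

Every derivative of $G$ must then vanish at $e_1$. Otherwise, the lowest nonzero homogeneous term of its Taylor expansion would make $G$ nonzero near $e_1$ on an open cone with vertex $e_1$, contradicting density one. Differentiating in the last $d-1$ coordinates gives
$$
T\big\{(y')^\nu\,h^{(|\nu|)}(y_1)\big\}=0 \tag{S17}
$$
for every multi-index $\nu$ and every $h\in C_c^\infty(-\infty,b)$.

We next remove the derivatives from $h$. This is where the center must be a half-line. Given $g\in C_c^\infty(-\infty,b)$, let $h$ be its $|\nu|$-fold primitive that vanishes to the right of the support of $g$. To the left of that support, $h$ is a polynomial.

Choose $\zeta\in C_c^\infty(\mathbb R)$ equal to one near zero, and put $h_\ell(z)=h(z)\zeta(z/\ell)$. Then $h_\ell\in C_c^\infty(-\infty,b)$. As $\ell\to\infty$, each derivative of $h_\ell$ converges pointwise to that of $h$, under a polynomial bound independent of $\ell$. Applying (S17) to $h_\ell$ and passing to the limit in (S16) gives
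$$
T\{g(y_1)(y')^\nu\}=0\quad\text{for every }\nu .
$$

Now let $u\in C_c^\infty(\mathbb R^{d-1})$, and let $u_\ell$ be its Hermite partial sums. These are polynomials, and $\|(1+\mathcal N)^r(u-u_\ell)\|_2\to0$. Consequently,
$$
|T(g\otimes u)|=|T\{g\otimes(u-u_\ell)\}|
\le L\,\|(1+\mathcal N)^rg\|_2\,\|(1+\mathcal N)^r(u-u_\ell)\|_2\longrightarrow0 .
$$
The products $g\otimes u$ span a dense subspace of $C_c^\infty(\{y_1<b\})$. Hence $T$ vanishes on that open half-space, as claimed. ∎
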